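# Simplified D-Vine Copulas for Linear Time Series and Their Extreme Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear time series are D-vines whose pair copulas do not depend on the conditioning values. The process is assumed causal and invertible, with unit moving average roots allowed. Its i.i.d. innovations have finite variance and a positive, continuous density of bounded variation. Exactly three kinds of process qualify: Gaussian processes, autoregressions with a single lag, and lagged differences of log-gamma noise. No bound is placed on the autoregressive or moving average order.

The failure in other cases can be severe in the tail. Consider an AR(2) process with complex roots, a positive first coefficient and Student's $t$ innovations. Take any simplified D-vine with the true marginals, the true first tree and positive pair-copula densities. Its $(1-\alpha)$-th quantile for the minimum of $p$ consecutive values is exceeded with true probability $O(\alpha^N)$ as $\alpha\to0$, where $N$ grows linearly with $p$.

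*Keywords*: Autoregression, characterization of distributions, D-vine copula, extreme quantile, linear process, simplifying assumption.

## 1 Introduction

Let
$$X_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad \psi_0=1,\quad \sum_j\psi_j^2<\infty,\tag{1.1}$$
where the $\varepsilon_t$ are i.i.d. with mean zero. A D-vine describes this process through the conditional copulas of $(X_a,X_b)$ given the values in between. It is *simplified* if none of these copulas depends on those values, as the standard fitting procedures assume. We ask for which coefficients and which innovation distributions this is true.

The question comes from Gong, Li, Peng and Yao (2013). They estimate extreme quantiles of $h(X_1,\dots,X_p)$ by simulating from a fitted simplified D-vine, and they test the method on
$$X_t=1.2X_{t-1}-0.6X_{t-2}+\varepsilon_t\tag{1.2}$$
with normal and $t_4$ innovations. They treat a vine with two trees as having the correct structure. The Markov property does remove all higher trees. It does not say whether the second tree can be described by a single copula.

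The closest earlier results concern other families. Stöber, Joe and Czado (2013) showed that, in sufficiently high dimension, the Clayton copula is the only simplified Archimedean copula, and the normal and $t$ laws are the only simplified normal scale mixtures. These are the characterizations reported in the survey of Nagler (2025). Spanhel and Kurz (2019) and Mroz, Fuchs and Trutschnig (2021) studied the error of simplified approximations to general copulas.

For time series, Nagler, Krüger and Min (2022), Bladt and McNeil (2022) and Pappert and Joe (2026) developed stationary vine models and copula analogues of ARMA models. Gaussian processes and first order Markov chains are the familiar simplified cases. We know of no earlier classification of linear processes, even for AR(2). In spirit, the problem resembles the characterization of reversible linear processes by Weiss (1975).

Theorem 1 gives the classification under conditions A1 and A2 below. Besides the Gaussian processes and $X_t=aX_{t-d}+\varepsilon_t$, there is exactly one more family: $X_t=\varepsilon_t-\varepsilon_{t-d}$ with log-gamma innovations. In particular, (1.2) with $t_4$ innovations is not a simplified D-vine, whatever pair copulas are allowed.

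Theorem 2 shows what this can cost. It concerns $\min_{t\le p}F(X_t)$, one of the four test functions of Gong *et al.*, where $F$ is the marginal distribution function. For (1.2) with $t_4$ innovations, take a simplified vine with exact marginals, an exact first tree and positive pair-copula densities. Its nominal $(1-\alpha)$-th quantile is exceeded with probability $O(\alpha^4)$ when $p=20$, and $O(\alpha^9)$ when $p=40$.

Section 2 turns the simplifying assumption into a property of prediction errors and solves two functional equations. Section 3 proves the classification, and Section 4 treats extreme quantiles.

## 2 Methodology

### 2.1 Notation

Write $X_{a:b}=(X_a,\dots,X_b)$, and let $B$ be the backshift operator. Put $\psi(z)=\sum\psi_jz^j$ and $1/\psi(z)=\sum\pi_jz^j$. We impose two conditions.

- **A1.** $\varepsilon_t$ has finite variance, and its density $f$ is continuous, positive on $\mathbb R$ and of bounded variation.
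- **A2.** $\varepsilon_t$ is a function of $X_t,X_{t-1},\dots$.

Condition A2 holds whenever $\psi$ is an outer function. This covers every causal ARMA model whose moving average polynomial has no zero in the open unit disc, and also stationary fractionally integrated models.

For $t\ge1$, define $Y_t$ and $L_t$ by
$$Y_t=\sum_{j=0}^{t-1}\pi_jX_{t-j}=\varepsilon_t+L_t.\tag{2.1}$$
Then $L_t$ lies in the closed linear span of $\{\varepsilon_s,s\le0\}$. The vectors $Y_{1:k}$ and $X_{1:k}$ are related by an invertible triangular linear map, and $Y_{1:k}$ has the positive continuous density $E\prod_{t\le k}f(y_t-L_t)$. Let $\mathcal H_k$ be the closed linear span of $\{L_t,t\ge k\}$.

For $a<b$, write the conditional probability transforms as
$$U_{a,b}=F(X_a\mid X_{a+1:b-1}),\qquad V_{a,b}=F(X_b\mid X_{a+1:b-1}).$$
The process is a simplified D-vine if $(U_{a,b},V_{a,b})$ is independent of $X_{a+1:b-1}$ for all $a<b$. If $C$ is the copula of this pair, then (Joe 1996)
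$$U_{a,b+1}=\partial_2C(U_{a,b},V_{a,b}),\qquad V_{a-1,b}=\partial_1C(U_{a,b},V_{a,b}).\tag{2.2}$$

We shall use the following fact without comment. Suppose a conditional law is weakly continuous in the conditioning value and is almost surely a translate of one fixed law. Then it is always such a translate, and the shift is continuous.

### 2.2 Prediction errors of a simplified D-vine

For $k\ge0$, put $\mathbf U_k=(U_{a,k+1})_{a\le0}$. This is the Rosenblatt transform of $X_0,X_{-1},\dots$ given $X_{1:k}$. Its entries are independent, uniform and independent of $X_{1:k}$. Together with $X_{1:k}$, they determine all $X_s$ with $s\le k$.

**Lemma 1.** Let A1 and A2 hold, and let (1.1) be a simplified D-vine. Then for every $k\ge0$:

(i) $Z-E(Z\mid X_{1:k})$ is a function of $\mathbf U_k$ for each $Z\in\mathcal H_{k+1}$. Hence these errors are jointly independent of $X_{1:k}$.

(ii) $X_{k+1}-E(X_{k+1}\mid X_{1:k})$ is the sum of $\varepsilon_{k+1}$ and a function of $\mathbf U_k$.

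(iii) $E(X_{k+1}\mid X_{0:k})-E(X_{k+1}\mid X_{1:k})$ is a function of $U_{0,k+1}$ alone.

**Proof.** Fix $t>k$ and put $\mathbf V=(V_{0,b})_{k<b\le t}$. By (2.2) and induction on $b-a$, each pair $(U_{a,b},V_{a,b})$ with $a\le0$ and $k<b\le t$ is a function of $(\mathbf U_k,\mathbf V)$.

Let $a\to-\infty$. By martingale convergence and A2, the conditional distribution function of $X_t$ given $X_{a+1:t-1}$ converges to that of $\varepsilon_t$ shifted by $X_t-\varepsilon_t$. The limit is continuous, so the convergence is uniform. Therefore $V_{a,t}\to F_\varepsilon(\varepsilon_t)$, and $\varepsilon_t=e(\mathbf U_k,\mathbf V)$ for some function $e$.

Now $Y_t$ is a function $y(X_{1:k},\mathbf V)$, and by A2, $L_t$ is a function $l(X_{1:k},\mathbf U_k)$. So (2.1) reads
$$l(X_{1:k},\mathbf U_k)=y(X_{1:k},\mathbf V)-e(\mathbf U_k,\mathbf V).$$
Since $f>0$, the conditional law of $\mathbf V$ given $(X_{1:k},\mathbf U_k)$ is equivalent to Lebesgue measure on the unit cube. By Fubini's theorem, we may replace $\mathbf V$ by a suitable constant. Thus $L_t$ is a function of $X_{1:k}$ plus a function of the independent sequence $\mathbf U_k$. This proves (i) for $Z=L_t$, and linearity and $L^2$ limits give the rest.

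Part (ii) follows from (i) and (2.1) with $t=k+1$.

For (iii), apply (ii) to the windows $1:k$ and $0:k$ and subtract. The difference is a function of $\mathbf U_k$, and also a function of $X_{0:k}$. The entries of $\mathbf U_k$ after the first are independent of $X_{0:k}$, so conditioning on $X_{0:k}$ removes them. ∎

**Lemma 2.** There is a $k_0\ge1$ such that $\mathcal H_k=\mathcal H_{k_0}$ for all $k\ge k_0$.

**Proof.** Regard each $L_t$ as a linear functional of a square summable sequence $(u_s)_{s\le0}$. If $L_k\notin\mathcal H_{k+1}$, some $u$ has $L_k(u)\ne0$ and $L_t(u)=0$ for all $t>k$.

Extend $u$ by $u_t=-L_t(u)$ for $t\ge1$, and put $x_t=\sum_j\psi_ju_{t-j}$. By (2.1), $x_t=0$ for $t\ge1$. On the unit circle, the generating functions satisfy $\hat x=\psi\hat u\not\equiv0$. The last nonzero entry of $u$ has index $k$. Let that of $x$ have index $-j\le0$.

Suppose $k'$ is another such index, with corresponding $u',x',j'$. Then $\hat x\hat u'=\hat x'\hat u$ on the circle. Up to a power of $z$, both sides belong to the Hardy space $H^{1/2}$ of the exterior disc, whose members are determined by their boundary values. So the identity holds outside the circle too. Comparing orders at infinity gives $k'-j=k-j'$, and hence $k'\le k+j$. There are therefore only finitely many such indices. ∎

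### 2.3 Two functional equations

Laws whose conditionals form location families go back to Narumi (1923); see Arnold, Castillo and Sarabia (1999). They reappear as the non-identifiable additive noise models of Zhang and Hyvärinen (2009). Lemma 3 is also close to Ferguson (1962). The solutions below are not new, but we prove the precise forms that we need.

**Lemma 3.** Let $S$ and $\varepsilon$ be independent, with finite variances and positive continuous densities. Put $T=S+\varepsilon$ and $m(T)=E(S\mid T)$. If $S-m(T)$ is independent of $T$, then either $\varepsilon$ is normal or $e^{\lambda\varepsilon}$ is gamma distributed for some $\lambda\ne0$.

**Proof.** Let $P,H,K$ be the log-densities of $S$, $\varepsilon$ and $S-m(T)$. Then
$$P(s)+H(t-s)=K\{s-m(t)\}+c(t).$$
Convolve in $s$ with an even, smooth, compactly supported probability density. The equation is preserved, and $P,H,K$ become smooth. By Jensen's inequality, $e^H$ and $e^K$ remain integrable, so neither $H''$ nor $K''$ vanishes identically.

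Differentiating in $s$ and applying the inverse function theorem to $K'$ shows that $m$ is smooth. Differentiating next in $t$ gives
$$H''\{t-m(t)-x\}=m'(t)K''(x)\qquad\text{for all }t,x.$$
The function $t-m(t)=E(\varepsilon\mid T=t)$ is not constant, because $\mathrm{Cov}(\varepsilon,T)>0$. So all small translates of $H''$ are proportional to $H''$, and $H''(x)$ is a multiple of $e^{\lambda x}$.

Convolving with two kernels shows that $\lambda$ does not depend on the kernel. Hence the original $H$ is quadratic if $\lambda=0$, and lies in the span of $1,x,e^{\lambda x}$ otherwise. ∎

The *score* of a density is its logarithmic derivative. We say that a density has *rate* $\lambda>0$ if its score extends to a meromorphic function whose purely imaginary periods are exactly the multiples of $2\pi i/\lambda$. Two densities *match* if they are equal, or if they have the same rate and their scores are both bounded or both unbounded on $\mathbb R$.

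**Lemma 4.** Let $S$ and $T$ be dependent, with finite variances and positive $C^\infty$ joint and marginal densities, and let the marginal densities match. Put $M(S)=E(T\mid S)$ and $m(T)=E(S\mid T)$. Suppose that $T-M(S)$ is non-normal and independent of $S$, and that $S-m(T)$ is independent of $T$. Then:

(i) $S$, $T$ and the two errors have a common rate $\lambda_0$, and the two error densities match.

(ii) $e^{\lambda_0M(s)}$ and $e^{\lambda_0m(t)}$ are Möbius functions of $e^{\lambda_0s}$ and $e^{\lambda_0t}$, respectively. The second has a zero or a pole other than $0$ and $\infty$.

**Proof.** Let $g$ be the joint density. Let $K$ and $G$ be the log-densities of $T-M(S)$ and $S-m(T)$. As in Lemma 3, $M$ and $m$ are smooth, and
$$-\partial_s\partial_t\log g=M'(s)K''\{t-M(s)\}=m'(t)G''\{s-m(t)\}.\tag{2.3}$$
Where (2.3) is nonzero, take the logarithm of its modulus, apply $\partial_s\partial_t$ and divide by (2.3). This gives
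$$\Theta_K\{t-M(s)\}=\Theta_G\{s-m(t)\},\qquad \Theta_K=(\log|K''|)''/K'',\tag{2.4}$$
with $\Theta_G$ defined likewise.

Suppose that $\Theta_K'(\zeta)\ne0$ at a point where $K''(\zeta)\neq0$. Comparing gradients in (2.4) gives $M'(s)m'(t)=1$ whenever $M'(s)\ne0$ and $t-M(s)$ is near $\zeta$. Then $M'$ is locally constant wherever it is nonzero. By dependence it is not identically zero, so $M'\equiv c\ne0$, and then $m'\equiv1/c$. This yields $\mathrm{Var}\,T>c^2\mathrm{Var}\,S>\mathrm{Var}\,T$, which is impossible.

So on a maximal interval where $K''\ne0$, the function $\Theta_K$ is a constant $\theta$, and $\log|K''|-\theta K$ is linear. Thus $K''$ cannot vanish at a finite endpoint, and the interval is $\mathbb R$. The same holds for $G$, with the same $\theta$ by (2.4). Integrability gives $K'',G''<0$. There are now two cases.

*Case $\theta\ne0$.* The function $\omega=|K''|^{-1/2}$ satisfies $\omega\omega''-\omega'^2=\theta/2$, so $\omega''/\omega$ is constant. As $\omega>0$ on $\mathbb R$ and $\theta\neq0$, it is a combination of $e^{\mu\zeta/2}$ and $e^{-\mu\zeta/2}$ with positive coefficients, for some $\mu>0$. Hence
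$$e^{K(\zeta)}\propto e^{\beta_2\mu\zeta}(1+ce^{\mu\zeta})^{-\gamma},\qquad \gamma=2/\theta,\quad 0<\beta_2<\gamma.$$
The same holds for $G$, with parameters $\lambda,\beta_1$ and the same $\gamma$. Put $u=e^{\lambda s}$ and $v=e^{\mu t}$. Then $(gu^{-\beta_1}v^{-\beta_2})^{-1/\gamma}$ is affine in each of $u$ and $v$. So it equals $c_0+c_1u+c_2v+c_3uv$ with all $c_i\ge0$. Consequently
$$e^{\mu M}\propto\frac{c_0+c_1u}{c_2+c_3u},\qquad g_S\propto u^{\beta_1}(c_0+c_1u)^{\beta_2-\gamma}(c_2+c_3u)^{-\beta_2}.\tag{2.5}$$

*Case $\theta=0$.* Now $K''\propto e^{\mu\zeta}$ and $G''\propto e^{\lambda\zeta}$, with $\mu\ne0$ by non-normality. If $\lambda=0$, then (2.3) would make the positive function $e^{-\mu M}$ linear and nonconstant on $\mathbb R$. So $\lambda\ne0$, and both errors are log-gamma. With $u,v$ as before,
$$g\propto u^{\beta_1}v^{\beta_2}e^{-c_1u-c_2v-c_3uv},\qquad \beta_1,\beta_2,c_3>0,\quad c_1,c_2\ge0.$$
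Consequently
$$e^{\mu M}\propto\frac1{c_2+c_3u},\qquad g_S\propto u^{\beta_1}e^{-c_1u}(c_2+c_3u)^{-\beta_2}.\tag{2.6}$$

The formulas for $m$ and $g_T$ are symmetric to (2.5) and (2.6), with $c_1$ and $c_2$ exchanged.

In both cases, the score of $S$ is a nonconstant rational function of $u$. It is either affine or has nonzero poles, all on the negative axis. So $S$ has rate $|\lambda|$, and for the same reason so does $S-m(T)$. Likewise, $T$ and $T-M(S)$ have rate $|\mu|$. Matching gives $|\lambda|=|\mu|$. The two error scores are both bounded in the first case and both unbounded in the second. This proves (i).

It remains to exclude that $e^{\lambda m}$ is a multiple of $v^{\pm1}$. In the first case, $g_T$ would then be a power of $v$, which is not integrable. In the second case we would have $c_1=0$, and hence $c_2>0$ by integrability. Then $S$ would have a bounded score and $T$ an unbounded one, contrary to matching. ∎

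## 3 Characterization

**Theorem 1.** Under A1 and A2, the process (1.1) is a simplified D-vine if and only if one of the following holds.

(a) $\varepsilon_t$ is normal.

(b) $X_t=aX_{t-d}+\varepsilon_t$ for some $d\ge1$ and $|a|<1$.

(c) $X_t=\varepsilon_t-\varepsilon_{t-d}$ for some $d\ge1$, and $e^{\lambda\varepsilon_t}$ is gamma distributed for some $\lambda\ne0$.

**Proof.** *Sufficiency.* Case (a) is well known. In (b) and (c), the process interleaves $d$ independent copies of the process with $d=1$, so we may take $d=1$. Then (b) is a Markov chain, and all its trees after the first consist of independence copulas.

In (c), write $\lambda X_t=\log(G_t/G_{t-1})$ with i.i.d. gamma variables $G_t$, and put $S=G_0+\dots+G_k$. The proportions $G_j/S$ for $0\le j\le k$ carry the same information as $X_{1:k}$, and they are independent of $S$ (Lukacs 1955). Up to adding functions of $X_{1:k}$,
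$$(\lambda X_0,\lambda X_{k+1})=\{\log(S/G_{-1}),\ \log(G_{k+1}/S)\}.\tag{3.1}$$
The right side is independent of $X_{1:k}$, so the conditional copula is constant.

*Necessity.* Assume that the process is simplified and that $\varepsilon_t$ is not normal.

**Step 1: finite autoregressions.** Suppose some $L_t=0$. Then (2.1) gives
$$X_t=a_1X_{t-1}+\dots+a_rX_{t-r}+\varepsilon_t.$$
As $\psi$ is square summable, the autoregressive polynomial has no zero in the closed unit disc. If $r\le1$, then (b) holds. So assume $r\ge2$ and $a_r\ne0$. Then $0<|a_r|<1$.

The vector $X_{1:r}$ is a sum of infinitely many independent terms, each an invertible linear image of $r$ innovations. By bounded variation, each term has characteristic function $O(\|s\|^{-1})$. Hence $X_{1:r}$ and its subvectors have $C^\infty$ densities.

For $0\le k\le r-1$, put
$$m_k=E(X_0\mid X_{1:k}),\quad M_k=E(X_{k+1}\mid X_{1:k}),\quad S_k=X_0-m_k,\quad T_k=X_{k+1}-M_k.$$
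Since $L_r=a_rX_0$, Lemma 1 shows that $(S_k,T_k)$ is independent of $X_{1:k}$. For $k\le r-2$, its law is a translate of the conditional law of $(X_0,X_{k+1})$ given $X_{1:k}$. So its joint and marginal densities are positive and smooth.

Let $m$ and $M$ be the regression functions of this pair. Then
$$\begin{aligned}m_{k+1}(x_{1:k+1})&=m_k(x_{1:k})+m\{x_{k+1}-M_k(x_{1:k})\},\\ M_{k+1}(x_{0:k})&=M_k(x_{1:k})+M\{x_0-m_k(x_{1:k})\}.\end{aligned}\tag{3.2}$$
The error $S_k-m(T_k)$ equals $S_{k+1}$, so it is independent of $T_k$. The error $T_k-M(S_k)$ is a time shift of $T_{k+1}$, so it is independent of $S_k$. It is non-normal by Lemma 1(ii) and Cramér's decomposition theorem.

The densities of $S_0$ and $T_0$ are equal. If $S_k$ and $T_k$ are independent, then $m=M=0$, and the two densities pass unchanged to step $k+1$. By induction, Lemma 4 applies at every dependent step, always with the same $\lambda_0$. By (3.2), all the functions $e^{\lambda_0m_k}$ and $e^{\lambda_0M_k}$ are rational in the variables $e^{\lambda_0x_j}$.

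The autoregressive equation gives
$$M_{r-1}(x_{1:r-1})=\sum_{j<r}a_jx_{r-j}+a_r\,m_{r-1}(x_{1:r-1}).\tag{3.3}$$
If no step is dependent, then $m_{r-1}=M_{r-1}=0$. So $a_1=\dots=a_{r-1}=0$, and (b) holds.

Otherwise, let $k\le r-2$ be the last dependent step, so that $m_{r-1}=m_{k+1}$. Fix all arguments except $w=e^{\lambda_0x_{k+1}}$. By (3.2) and Lemma 4(ii), $R_1=e^{\lambda_0m_{r-1}}$ is a Möbius function of $w$ with a zero or pole at some $w_*\ne0,\infty$. The function $R_2=e^{\lambda_0M_{r-1}}$ is rational in $w$, and (3.3) gives
$$R_2'/R_2=a_{r-k-1}/w+a_rR_1'/R_1.$$
At $w_*$, the left side has an integer residue, while the right side has residue $\pm a_r$. This contradicts $0<|a_r|<1$.

From now on, all $L_t\ne0$. Take $k_0$ from Lemma 2.

**Step 2: the innovations are log-gamma.** Let $k=k_0$ and $S=L_k-E(L_k\mid X_{1:k-1})$. By Lemma 1(i), $(S,\varepsilon_k)$ is independent of $X_{1:k-1}$. Given $X_{1:k-1}$, observing $X_k$ amounts to observing $T=S+\varepsilon_k$. Since $L_k\in\mathcal H_{k+1}$, the error
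$$S-E(S\mid T)=L_k-E(L_k\mid X_{1:k})$$
is independent of $T$.

Conditioning on $X_{1:k-1}$ reweights the past innovations by the bounded positive factor $\prod_{t<k}f(y_t-L_t)$. Single out one innovation that occurs in $L_k$ and integrate over the others. Dominated convergence then shows that $S$ has a positive continuous density, so Lemma 3 applies. After multiplying the process by $\lambda$, we have
$$f(x)\propto\exp(\beta x-ce^x),\qquad\beta,c>0.$$

**Step 3: the moving average part is $1-B^d$.** Fix $n\ge k_0$ and a typical value of $Y_{1:k_0-1}$. Let $\mu$ be the resulting conditional law of $L_{k_0:n}$. Given $Y_{1:n}=y$, the law of $L_{k_0:n}$ is proportional to
$$\exp\Big\{-\sum_{k=k_0}^n(\beta l_k+\tau_ke^{-l_k})\Big\}\mu(dl),\qquad\tau_k=ce^{y_k}\in(0,\infty).\tag{3.4}$$
This is a natural exponential family in the variables $Z_k=e^{-L_k}$. All these $L_k$ lie in $\mathcal H_{n+1}$. So by Lemma 1(i), the laws (3.4) are translates of one law, which does not depend on $y$.

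Let $z_k(\tau)$ be the mean of $Z_k$. It follows that $\mathrm{Cov}(Z_j,Z_k)=c_{jk}z_jz_k$, with constants $c_{jk}$ and $c_{kk}>0$. Therefore
$$\partial\log z_j/\partial\tau_k=-c_{jk}z_k.$$
Equality of mixed derivatives gives
$$c_{jk}(c_{jk}-c_{jj})=c_{jk}(c_{jk}-c_{kk})=0.$$
So either $c_{jk}=0$, or $Z_j/z_j-Z_k/z_k$ has variance zero. In the second case, $L_j-L_k$ is constant under (3.4). The reweighting is positive and $L_j-L_k$ is centred, so $L_j=L_k$.

Group equal $L_k$ together. The Hessian of the cumulant function is block diagonal for all $\tau$, so the distinct $L_k$ are independent under (3.4). The equation $\partial z_k/\partial\tau_k=-c_{kk}z_k^2$ shows that each $Z_k$ is gamma distributed with the fixed shape $1/c_{kk}$.

The weight in (3.4) is a product, so the distinct $L_k$ are also independent under $\mu$. Thus, for $k\ge k_0$, the errors $L_k-E(L_k\mid X_{1:k_0-1})$ belonging to distinct $L_k$ are nonzero and orthogonal. Since $L_{k_0}\in\mathcal H_{k_0+1}$, it must equal some later $L_j$.

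Let $d$ be the least positive integer such that $L_{k+d}=L_k$ for some $k\ge k_0$. Then $\varepsilon_{k+d}-\varepsilon_k=Y_{k+d}-Y_k$. Hence
$$\phi(z)\psi(z)=1-z^d$$
for a polynomial $\phi$ with $\phi(0)=1$.

Suppose that $\phi$ and $1-z^d$ had a common factor. Then $\psi$ would be a ratio of polynomials with numerator $\vartheta$ of degree less than $d$, and (2.1) would give $\vartheta(B)L_t=0$ for large $t$. But any $d$ consecutive $L_t$ with $t\ge k_0$ are distinct, and hence linearly independent.

So there is no common factor, and $\phi$ has no zero in the closed unit disc. If $\phi\equiv1$, then (c) holds.

**Step 4: there is no autoregressive part.** Suppose that $\phi(z)=1-a_1z-\dots-a_rz^r$ with $r\ge1$ and $a_r\ne0$. Let $W$ be the stationary solution of $\phi(B)W_t=\varepsilon_t$, so that $X_t=W_t-W_{t-d}$. The density $\rho$ of $W_{1:r}$ is positive, and it is smooth as in Step 1. It is log-concave because $f$ is.

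*A homogeneity relation.* The operator $\phi(B)$ is bijective on $d$-periodic sequences. For each residue $i$ modulo $d$, let $v^i$ be the periodic sequence with $\phi(B)v^i_t=I(t\equiv i)$.

The vector $X_{a+d:n}$ determines $W_{a:n}$ up to adding a periodic sequence. When $n-a$ is large, the last $d$ innovations are linear coordinates for this ambiguity. By Step 3 and (2.1), their exponentials are conditionally independent gamma variables with fixed shapes. So the density $\rho_{a,n}$ of $W_{a:n}$ satisfies
$$\rho_{a,n}(w+\tau v^i)=\rho_{a,n}(w)\exp\{b\tau-(e^\tau-1)D^i_{a,n}(w)\},\tag{3.5}$$
with $b$ free of $w$. Here $D^i_{a,n}$ is $e^{\varepsilon_t}$ divided by its conditional scale parameter, where $t$ is the last time up to $n$ in the class $i$.

We also have $\rho_{a,n}(w)=\rho(w_{a:a+r-1})\prod_{t=a+r}^nf(\varepsilon_t)$. Hence $\rho(w_{a:a+r-1})$ satisfies a relation of the form (3.5), with a smooth function $C_a^i(w_{a:a+r-1})$ in place of $D^i_{a,n}$. It obeys
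$$C^i_a(w+\tau v^i)=e^\tau C_a^i(w),\qquad C_a^i(w)=-\lim_{\tau\to\infty}e^{-\tau}\log\rho(w+\tau v^i).$$
In particular, $C^i_a$ is convex and nonnegative.

The conditional density of $W_0$ given $W_{1:r}$ is $\kappa=\rho(w_{0:r-1})f(\varepsilon_r)/\rho(w_{1:r})$. For constants $\gamma_i$, it satisfies
$$\begin{aligned}\kappa(w+\tau v^i)&=\kappa(w)\exp\{\gamma_i\tau-(e^\tau-1)G^i(w)\},\\ G^i&=C^i_0-C^i_1+ce^{\varepsilon_r}I(i\equiv r).\end{aligned}\tag{3.6}$$
Integrating over $w_0$ gives $E\{e^{-(s-1)G^i}\mid W_{1:r}\}=s^{-\gamma_i}$ for $s>0$. So $G^i$ is conditionally gamma distributed or zero, and
$$\inf_{w_0}G^i=0.\tag{3.7}$$

Write $G$, $\gamma$ and $D_{a,n}$ for the quantities belonging to the class of $r$. Then $\partial^2G/\partial w_0^2>0$, and $G\to\infty$ in the direction in which $\varepsilon_r\to\infty$. Define the event $A=\{\partial G/\partial w_0<0\}$.

*The event $A$ is independent of $W_{1:r}$.* Take $n$ large with $n+1\equiv r$ modulo $d$. We have
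$$\phi(B)X_{n+1}=\varepsilon_{n+1}-\varepsilon_{n+1-d},\qquad E(\varepsilon_{n+1-d}\mid X_{a+d:n})=\varepsilon_{n+1-d}-\log D_{a,n}+\text{const}.$$
Since $D_{0,n}=D_{1,n}+G$, it follows that
$$E(X_{n+1}\mid X_{d:n})-E(X_{n+1}\mid X_{d+1:n})=\log(1+G/D_{1,n})+\text{const}.$$
By Lemma 1(iii), this is a fixed function of $U=F(X_d\mid X_{d+1:n})$.

Given $W_{1:n}$, the variable $U$ is a continuous decreasing bijection of $W_0$ onto $(0,1)$, and the right side is an increasing function of the strictly convex $G$. So the turning point occurs at a fixed value of $U$. That is, $A=\{U>u_0\}$ almost surely for a constant $u_0\in[0,1]$.

Thus $A$ is independent of $X_{d+1:n}$. Let $n\to\infty$. Each $W_t$ with $t\ge1$ is the $L^2$ limit of $J^{-1}\sum_{j\le J}(W_t-W_{t+jd})$, so it is a function of $X_{d+1},X_{d+2},\dots$. This proves the claim.

*First case: $P(A)\in\{0,1\}$.* Then $G$ is monotone in $w_0$, and it approaches its infimum as $\varepsilon_r\to-\infty$. A convex function with a finite limit at one end has that limit as its infimum. So (3.7) gives, for every $i$,
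$$C_1^i(w_{1:r})=\inf_{w_0}C_0^i(w_{0:r-1}).$$
By stationarity, $C_1^i$ and $C_0^{i-1}$ are the same function on $\mathbb R^r$. So if all these functions depend only on their first $j\ge1$ arguments, they depend only on the first $j-1$.

They are therefore constant, and by homogeneity they vanish. Then $\log\rho$ is affine along every line in the direction $\sum_iv^i=\phi(1)^{-1}(1,\dots,1)$. This contradicts integrability.

*Second case: $0<P(A)<1$.* For almost every $w_{1:r}$, the function $G$ attains its minimum $0$ at a finite point $w_0^*$. A shift along $v^r$ multiplies $G$ by a positive constant, so it preserves $A$. Integrating (3.6) over $A$ gives
$$E\{I_Ae^{-(s-1)G}\mid W_{1:r}\}=P(A)s^{-\gamma}.$$
By uniqueness of Laplace transforms, the measure $\kappa e^G\,dw_0$ gives the set $\{G\le x\}$ mass $P(A)x^\gamma/\Gamma(\gamma+1)$ to the left of $w_0^*$. To the right, it gives mass $\{1-P(A)\}x^\gamma/\Gamma(\gamma+1)$.

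As $x\to0$, both masses are asymptotic to the same multiple of $\sqrt x$, because $G$ has positive curvature. Hence $\gamma=P(A)=1/2$. It follows that $\sigma=\mathrm{sign}(w_0-w_0^*)\sqrt G$ satisfies
$$\partial\sigma/\partial w_0=\sqrt\pi\,\kappa e^G.$$

The right side is a function of $w_{0:r-1}$ times a function of $w_{1:r}$. Fix $w_{1:r-1}$ and take two typical values of $w_r$. The corresponding functions $\sigma$ and $\tilde\sigma$ of $w_0$ are then affinely related. So $\tilde G-G=\tilde\sigma^2-\sigma^2$ is a polynomial in $\sigma$, and $|\sigma|\to\infty$ at both ends of the line.

But by (3.6), $\tilde G-G=b_1e^{-a_rw_0}+b_2$ with $b_1\ne0$. This is nonconstant and bounded at one end, a contradiction. ∎

**Remark 1.** For an AR($r$) process, the trees after the $r$-th consist of independence copulas. So any failure in Theorem 1 already occurs in $r+1$ consecutive values. In particular, under A1, an AR(2) process with $a_1a_2\ne0$ has a constant copula in its second tree only if it is Gaussian.

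**Example 1: Gumbel noise.** Let the $G_t$ in (3.1) be standard exponential, and put $j=k+1$. Then
$$P(G_{-1}/S>x,\ G_{k+1}/S>y)=(1+x+y)^{-j}.$$
So the D-vine with Clayton copulas of parameters $1,1/2,1/3,\dots$ in its successive trees, each with its second argument reflected, is the copula of a moving average of order one.

**Example 2: positivity of $f$ is needed.** Let $X_t=E_t-cE_{t-1}$, where $0<c<1$ and the $E_t$ are i.i.d. exponential. Given $X_{1:k}$, each of $E_0,\dots,E_k$ is an increasing affine function of $E_0$ with a fixed slope. So the conditional law of $E_0$ is a translate of a fixed exponential law. The argument used for (3.1) shows that this process is simplified too.

## 4 Tail properties

We now consider a stationary process
$$X_t=a_1X_{t-1}+a_2X_{t-2}+\varepsilon_t,\qquad a_1>0,\quad a_1^2+4a_2<0,\quad\varepsilon_t\sim t_\nu,\quad \nu>2.\tag{4.1}$$
Its coefficients $\psi_j$ oscillate. Let $q$ be the first index with $\psi_q\le0$. Fix $p\geq q+2$, and put $h(X)=\min_{1\le t\le p}F(X_t)$.

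**Theorem 2.** Let $\tilde X_{1:p}$ follow a simplified D-vine with the same marginals and first-tree copulas as (4.1). Assume that all its higher pair copulas have almost everywhere positive densities. Let $\tilde Q(\alpha)$ be the $(1-\alpha)$-th quantile of $h(\tilde X)$. Then, as $\alpha\to0$,
$$1-\tilde Q(\alpha)\asymp\alpha,\qquad P\{h(X)>\tilde Q(\alpha)\}=O(\alpha^N),\qquad N=\lfloor(p-2)/q\rfloor.$$

**Proof.** We first bound the marginal density. Take weights $w_j\propto(j+1)^{-2}$ summing to one. If $X_t=y>0$, then $|\psi_j\varepsilon_{t-j}|\ge w_jy$ for some $j$. So the density of $X_t$ at $y$ is at most
$$C\sum_j|\psi_j|^\nu(w_jy)^{-\nu-1}=O(y^{-\nu-1}).$$
For large $y$, the event $\{|X_{t-1}|,|X_{t-2}|,|\varepsilon_{t+1}|\le1\}$ contributes at least $cy^{-\nu-1}$ to this density. On that event, $X_{t+1}=a_1y+O(1)$. Hence $1-F(y)\asymp y^{-\nu}$, and for some $\delta>0$ and all large $y$,
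$$P(X_{t+1}>a_1y/2\mid X_t=y)\ge\delta.\tag{4.2}$$

Put $b=\min(1,a_1/2)$ and $A_t=\{\tilde X_s>b^{s-1}x\text{ for all }1\le s\le t\}$. We show by induction that $P(A_t)\ge c_tx^{-\nu}$ for large $x$, with $c_t>0$. This holds for $t=1$.

For the vine $\tilde X$, let $\mathbf U=(U_{a,t+1})_{1\le a<t}$ and $V=F(\tilde X_{t+1}\mid\tilde X_t)$. The vector $\mathbf U$ is uniform and independent of $\tilde X_t$. Given $\tilde X_{1:t}$, the density of $V$ is the product of the pair-copula densities at $(U_{a,t+1},V_{a,t+1})$ for $1\le a<t$. By (2.2), it depends on $\tilde X_{1:t}$ only through $\mathbf U$, and it is positive almost everywhere. Thus
$$P(V>1-\delta\mid\tilde X_{1:t})=\chi(\mathbf U)>0\quad\text{a.s.}$$

The first tree is exact, so (4.2) gives $A_t\cap\{V>1-\delta\}\subset A_{t+1}$. Also, for $\eta>0$,
$$P\{A_t,\ \chi(\mathbf U)\le\eta\}\le P(\tilde X_t>b^{t-1}x)\,P\{\chi(\mathbf U)\le\eta\}.$$
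For a small enough $\eta$ not depending on $x$, the right side is at most $c_tx^{-\nu}/2$. Hence $P(A_{t+1})\ge\eta c_tx^{-\nu}/2$, which completes the induction.

It follows that $P(\min_t\tilde X_t>x)\asymp1-F(x)$. This proves $1-\tilde Q(\alpha)\asymp\alpha$.

For the true process,
$$X_t-\psi_qX_{t-q}-a_2\psi_{q-1}X_{t-q-1}=\sum_{j<q}\psi_j\varepsilon_{t-j}.$$
All coefficients on the left are nonnegative. So if $\min_{t\le p}X_t>x>0$, the right side exceeds $x$ at each of the $N$ times $t=q+2,2q+2,\dots,Nq+2$. These sums involve disjoint sets of innovations. Therefore
$$P\Big(\min_{t\le p}X_t>x\Big)=O(x^{-\nu N})=O[\{1-F(x)\}^N].$$
Taking $F(x)=\tilde Q(\alpha)$ completes the proof. ∎

**Remark 2.** For (1.2), the coefficients $\psi_0,\dots,\psi_4$ are $1$, $1.2$, $0.84$, $0.288$ and $-0.1584$. So $q=4$, which gives $N=4$ for $p=20$ and $N=9$ for $p=40$. The true process swings back after a large shock and needs repeated shocks to stay high. The simplified vine can stay high after a single one.

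**Remark 3.** Theorem 2 concerns the population model as $\alpha\to0$. It holds for any number of trees, so the error is not due to truncation. It does not conflict with the small relative errors that Gong *et al.* report at $\alpha\ge0.0005$. Both the true and the fitted quantile of $h$ tend to one, so their ratio hides the discrepancy in exceedance probability.

## Conclusions

Under A1 and A2, the simplified D-vines among linear processes are the Gaussian processes, the single-lag autoregressions and the lagged differences of log-gamma noise. A non-Gaussian autoregression with two or more active lags therefore misspecifies every simplified D-vine, even though its Markov order is represented correctly. For the processes (4.1), and vines as in Theorem 2, the resulting error in tail probabilities is a power of $\alpha$.

We have not classified non-invertible processes, innovations with infinite variance, or densities that vanish somewhere. Example 2 shows that the list is longer in the last case.
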